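\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{pgfplots}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\gm}{\gamma_{max}}

\begin{document}

\title{The Exact Utilization-Tensity Bound for Harmonic Parallel Real-Time Tasks under Global Rate-Monotonic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A utilization-tensity bound decides the schedulability of parallel real-time tasks from two numbers: the normalized utilization and the maximum tensity $\gamma$. The bound of Jiang et al.\ for Global Rate-Monotonic (G-RM) scheduling never exceeds $1/2$. In this paper, we determine how far it can be raised for sporadic implicit-deadline DAG tasks with harmonic periods, where tasks of equal period have a fixed priority order and the bound must hold for any number of processors. If vertices may finish early, the optimal bound is the maximum of $K/(K+1)-K\gamma/2$ over positive integers $K$, which is within $\gamma/2$ of $1-\sqrt{2\gamma}$. We construct sets of identical tasks that force this square-root loss under every priority order, and we match them with a new time-demand test that is valid for arbitrary periods. If every vertex runs for its full execution time, the optimal bound increases by at most $\gamma$ and equals $2(1-\gamma)/3$ for $\gamma\ge 1/4$. The capacity augmentation bound for harmonic periods is then exactly $5/2$. The construction also gives a counterexample to the workload lemma from which the earlier bound was derived, though not to that bound itself.
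\end{abstract}

\section{Introduction}

Utilization bounds tell a designer how much processing capacity a scheduler may lose in the worst case. For Rate-Monotonic (RM) scheduling on one processor the answer is classical. The bound is $\ln 2$ in general \cite{LL}, and it is $1$ when the periods are \emph{harmonic}, i.e., when each period divides all larger ones \cite{KM}. The whole loss is due to mismatched periods.

Parallel tasks, modeled as Directed Acyclic Graphs (DAGs), have a second source of loss: their precedence constraints. These are measured by \emph{tensity}, the critical path length divided by the period. A \emph{utilization-tensity bound} \cite{JiangEDF} gives the admissible normalized utilization as a function of the maximum tensity $\gamma$. For Global RM (G-RM), Jiang, Guan, Yang, Tang and Yi \cite{Jiang} gave the bound
\begin{equation}\label{eq:P}
P(\gamma)=\frac{(1-\gamma)(2-\gamma)}{4-\gamma}
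\end{equation}
and a capacity augmentation bound of about $3.186$, and left their tightness open.

Bound (\ref{eq:P}) does not separate the two sources of loss. To see what tensity alone costs, one should look at harmonic periods. There a loss linear in $\gamma$ might be expected, since this is the loss of a single DAG task \cite{Graham} and also of sequential harmonic tasks (Lemma~\ref{l:simple}). We show that the loss is about $\sqrt{2\gamma}$, and we determine it exactly. Let
\begin{equation}\label{eq:H}
H(\gamma)=\max_{K=1,2,\ldots} K\left(\frac{1}{K+1}-\frac{\gamma}{2}\right).
\end{equation}
Our results concern sporadic tasks with implicit deadlines and a fixed priority order, also among equal periods. Vertices may finish early unless we say otherwise.

\begin{figure}
\centering
\begin{tikzpicture}
\begin{axis}[width=8.4cm,height=6cm,xmin=0,xmax=1,ymin=0,ymax=1,
xlabel={maximum tensity $\gamma$},ylabel={normalized utilization},
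legend style={font=\scriptsize},legend cell align=left,
label style={font=\small},tick label style={font=\small}]
\addplot[very thick,blue] coordinates {(0,1) (0.00128,0.95) (0.00526,0.9) (0.01099,0.8571) (0.02222,0.8) (0.03571,0.75) (0.04762,0.7143) (0.06667,0.6667) (0.1,0.6) (0.16667,0.5) (0.33333,0.33333) (1,0)};
\addlegendentry{$H$: exact, harmonic}
\addplot[very thick,red,dotted,domain=0.25:1] {2*(1-x)/3};
\addlegendentry{exact, harmonic, full execution}
\addplot[thick,dashed,domain=0:1] {(1-x)*(2-x)/(4-x)};
\addlegendentry{$P$: Jiang et al., any periods}
\end{axis}
\end{tikzpicture}
\caption{Utilization-tensity bounds for G-RM.}\label{f:bounds}
\end{figure}

\begin{itemize}
\item We construct sets of identical tasks with normalized utilization arbitrarily close to $H(\gamma)$ that are unschedulable under every priority order (Theorem~\ref{t:stair}).

\item We give a time-demand test for global fixed-priority scheduling with arbitrary periods (Theorem~\ref{t:test}). It matches the construction. Hence $H$ is the optimal bound for harmonic periods at every tensity, among bounds that hold for all numbers of processors (Theorem~\ref{t:exact} and Fig.~\ref{f:bounds}).

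\item If no vertex finishes early, the square-root loss remains. The optimal harmonic bound is then $2(1-\gamma)/3$ for $\gamma\ge1/4$, and the harmonic capacity augmentation bound drops from exactly $3$ to exactly $5/2$.
\end{itemize}

For arbitrary periods we determine only the two ends of the optimal curve. It tends to $\ln 2$ as $\gamma\to0$, whereas $P$ tends to $1/2$. As $\gamma\to1$, it exceeds $P$ by at most a factor that tends to $1$. We also show that the workload lemma behind (\ref{eq:P}) is false, and our proofs use no result of \cite{Jiang}.

\section{Model}

A task set $\tau=\{\tau_1,\tau_2,\ldots\}$ is a finite set of sporadic tasks that run on $m$ identical unit-speed processors. Task $\tau_i$ is given by a period $T_i$ and a DAG in which each vertex $v$ has a worst-case execution time (WCET) $c(v)$. Its \emph{volume} $C_i>0$ is the sum of all its WCETs, and its \emph{critical path length} $L_i$ is the largest such sum along a path. We write
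\[
u_i=\frac{C_i}{T_i},\qquad \gamma_i=\frac{L_i}{T_i},\qquad U=\frac1m\sum_i u_i
\]
for the utilization, the tensity and the normalized utilization. The maxima of $u_i$ and $\gamma_i$ are $u_{max}$ and $\gm$. A task is \emph{light} if $u_i\le1$.

The system starts at some finite time. The jobs of $\tau_i$ are released at least $T_i$ apart, and each must finish within $T_i$ of its release. An unfinished vertex of a released job is \emph{eligible} once its predecessors in that job have finished.

In each job, vertex $v$ may need any amount of time in $[0,c(v)]$. If it needs none, it finishes as soon as it is eligible. We also study the \emph{full-execution model}, in which $v$ always takes exactly $c(v)$. A system can enforce this by letting a vertex spin until its WCET is used up.

Our examples are built from \emph{forks}. A fork consists of a \emph{head} vertex followed by independent \emph{leaves}. A tail vertex with zero WCET can be added if a unique sink is required.

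\subsection{Runtime Scheduling and Schedulability}

A global fixed-priority (G-FP) scheduler has a strict priority order on the tasks. We index the tasks in this order, highest priority first. At each job release and each vertex completion, the scheduler selects the $m$ eligible vertices of highest priority, or all of them if there are fewer. It chooses arbitrarily among vertices of the same task. Preemption and migration are free. G-RM is G-FP with $T_1\le T_2\le\cdots$.

A task set is \emph{schedulable} if no legal choice of release times and execution times causes a deadline miss. Given such a choice, $S_\infty$ denotes the schedule on unlimited processors in which every vertex starts as soon as it is eligible.

\section{Background and Existing Results}

\subsection{Schedulability Bounds}

\begin{definition}
Fix a scheduler, a class of task sets and $0<\gamma<1$. The \emph{optimal bound} at $\gamma$ is the supremum of all $x$ such that, for every $m$, each task set of the class with $\gm\le\gamma$ and $U\le x$ is schedulable.
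\end{definition}

\begin{definition}[\cite{Li13}]
A scheduler has \emph{capacity augmentation bound} $\rho$ on a class if, for every $m$, it schedules each task set of the class with $\gm\le1/\rho$ and $U\le1/\rho$.
\end{definition}

On $(0,1)$, the function $H$ is continuous, strictly decreasing and piecewise linear. The maximum in (\ref{eq:H}) is attained at $K$ when $\frac{2}{(K+1)(K+2)}\le\gamma\le\frac{2}{K(K+1)}$. Each term of (\ref{eq:H}) is at most $1-\gamma$. Writing the term as $1-\frac{1}{K+1}-\frac{K\gamma}{2}$, we obtain
\begin{equation}\label{eq:sandwich}
1-\sqrt{2\gamma}\;\le\; H(\gamma)\;\le\; 1-\sqrt{2\gamma}+\frac{\gamma}{2}.
\end{equation}
The left inequality takes $K+1=\lceil\sqrt{2/\gamma}\,\rceil$. The right one uses $\frac1{K+1}+\frac{(K+1)\gamma}{2}\ge\sqrt{2\gamma}$.

\subsection{Uniprocessor Results}

The following facts are needed only for non-harmonic periods.

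\begin{lemma}[\cite{LSD}]\label{l:tda}
Sequential tasks with execution times $c_i>0$ and periods $T_1\le T_2\le\cdots$ are RM-schedulable on one processor if and only if, for each $k$, some $t\in(0,T_k]$ satisfies $\sum_{i\le k}\lceil t/T_i\rceil c_i\le t$.
\end{lemma}

We call $\Omega$ a \emph{uniprocessor bound} for a list of periods if all sequential task sets with these periods and total utilization at most $\Omega$ are RM-schedulable on one processor. One can always take $\Omega=\ln2$. No larger constant works for all periods, even with arbitrarily small task utilizations \cite{LL}. If the periods form $z$ harmonic chains, one can take $\Omega=z(2^{1/z}-1)$ \cite{KM}.

\section{Straightforward Results for Harmonic Periods}\label{s:simple}

We first fix notation and see how far standard arguments go. Consider a G-FP schedule and a task $\tau_k$. Tasks of lower priority do not affect $\tau_k$, so we ignore them. An instant is \emph{busy} if all $m$ processors execute vertices of $\tau_1,\ldots,\tau_k$, and \emph{free} otherwise. At a free instant every eligible vertex is running. Let $B(a,b)$ and $F(a,b)$ be the amounts of busy and free time in $[a,b)$.

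The next lemma is the usual critical path argument \cite{Graham,Bonifaci}.

\begin{lemma}\label{l:progress}
Let a job of $\tau_i$, $i\le k$, be released at $r$ and unfinished at $a\ge r$. All of its work that remains at $a$ is executed by $S_\infty$ at or after time $r+F(r,a)$. In particular, $F(r,a)<L_i$.
\end{lemma}

\begin{proof}
Let $r+o(v)$ be the start time of vertex $v$ in $S_\infty$. Give each unfinished vertex $v$ the value $o(v)$ plus the execution it has received so far, and let $\mu$ be the smallest value. Then $\mu$ is nonnegative and never decreases. The value of an unfinished vertex is at most those of its successors, so $\mu$ is attained at an eligible vertex. Hence $\mu$ grows at unit rate during free time, and $\mu\ge F(r,a)$ at time $a$. This proves the first claim. The second follows because some work remains and $S_\infty$ finishes the job by $r+L_i$.
\end{proof}

Limiting the number of carry-in jobs, as in \cite{Baruah07,Guan09}, now gives a simple bound.

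\begin{lemma}\label{l:simple}
A task set with harmonic periods is schedulable under G-RM if $U\le1-\gm-u_{max}$.
\end{lemma}

\begin{proof}
Suppose a job of $\tau_k$ released at $r$ misses its deadline. Let $a\le r$ be the earliest time with $F(a,r)=0$. The instants just before $a$ are free, so fewer than $m$ jobs are released before $a$ and unfinished at $a$. Each has volume at most $u_{max}T_k$. As the periods are harmonic, the jobs released in $[a,a+T_k)$ have total volume at most $mUT_k$. Thus $B(a,a+T_k)\le(U+u_{max})T_k$. By Lemma~\ref{l:progress}, $F(a,a+T_k)\le F(r,r+T_k)<\gm T_k$. Adding the two inequalities gives $1<U+u_{max}+\gm$, a contradiction.
\end{proof}

For sequential tasks $u_{max}=\gm$, so the loss is at most $2\gm$. The next section shows that no bound with a loss linear in $\gm$ holds for DAG tasks.

\section{Unschedulable Task Sets}

A head cannot advance while leaves of higher priority fill the platform. A burst of leaves therefore delays the next group of tasks by the length of the burst plus the length of a head. This delay makes room for the next group to be larger by one head length. The resulting bursts form a staircase: after $K$ steps the delay is about $K$ head lengths, and the elapsed time is about $K^2/2$ head lengths.

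Both constructions use the following numbers. Given positive integers $h$ and $\ell$, let $K=\lceil\ell/h\rceil$ and
\[
\ell_j=\ell-(K-j)h,\qquad N_j=\ell_1+\cdots+\ell_j\qquad(1\le j\le K).
\]
Put $N_0=0$ and $N=N_K$. Note that $1\le\ell_1\le h$, and that
\begin{equation}\label{eq:step}
N_j+\ell_j+h=N_{j+1}\qquad(1\le j<K).
\end{equation}
For $\lambda>0$ define the continuous increasing function
\[
S(\lambda)=\sum_{j\ge0}\max\{\lambda-j,0\}.
\]
Then $N=hS(\ell/h)$. With $K=\lceil\lambda\rceil$ we have $S(\lambda)=K\lambda-K(K-1)/2$, and hence
\begin{equation}\label{eq:id}
S(\lambda)+\lambda+1=(K+1)\left(\frac{S(\lambda)}{K}+\frac12\right).
\end{equation}

\subsection{The Staircase}

\begin{lemma}\label{l:stair}
Let $T=N+\ell+h$ and $m\ge\ell$. Take $N+1$ identical forks with period $T$, each with a head of WCET $h$ and $m$ leaves of WCET $1$. This task set is unschedulable under G-FP for every priority order.
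\end{lemma}

\begin{proof}
Index the tasks by priority. For $1\le j\le K$, \emph{group} $j$ consists of the $\ell_j$ tasks $\tau_i$ with $N_{j-1}<i\le N_j$. Group $K+1$ consists of $\tau_{N+1}$ alone.

Group $1$ releases its first jobs at time $\ell_1-h\le0$. Group $j+1$ does so at time $N_j$, for $1\le j\le K$. All these jobs run for their WCETs. Each $\tau_i$ with $i\le N$ releases a second job at $T+i-1$, whose head takes no time and whose leaves take their WCETs. This is legal, because a task $\tau_i$ of group $j$ released its first job no later than $N_{j-1}\le i-1$. Fig.~\ref{f:stair} shows an example.

We claim that, for $j\le K$, the leaves of group $j$ become eligible at $N_j$ and fill all processors during $[N_j,N_j+\ell_j)$. This holds for $j=1$, since $N_1=\ell_1$. If it holds for $j$, the heads of group $j+1$ wait until $N_j+\ell_j$. There are at most $\ell\le m$ of them, so they then run together and finish at $N_j+\ell_j+h$. For $j<K$ this time is $N_{j+1}$ by (\ref{eq:step}), which proves the claim. For $j=K$ it is $T$.

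So the leaves of $\tau_{N+1}$ become eligible at $T$. The second jobs then fill all processors during $[T,T+N)$. The deadline of $\tau_{N+1}$ is $N+T$, and none of its leaves has run by then.
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[x=0.48cm,y=1cm,font=\scriptsize]
\draw[->] (-0.3,0)--(16.7,0);
\foreach \x in {0,1,3,6,10,16} {\draw (\x,0)--(\x,-0.08) node[below]{\x};}
\foreach \x in {0,2,5,9} {\fill (\x,0) rectangle (\x+1,0.14);}
\draw[fill=gray!25] (1,0) rectangle (2,1); \node at (1.5,0.5){1};
\draw[fill=gray!25] (3,0) rectangle (5,1); \node at (4,0.5){2};
\draw[fill=gray!25] (6,0) rectangle (9,1); \node at (7.5,0.5){3};
\draw[fill=gray!25] (10,0) rectangle (16,1); \node at (13,0.5){second jobs};
\foreach \x/\g in {0/1,1/2,3/3,6/4} {\draw[->] (\x,1.05)--(\x,1.4) node[above]{\g};}
\draw[<-] (16,1.05)--(16,1.4) node[above]{miss};
\end{tikzpicture}
\caption{The staircase for $h=1$, $\ell=3$, $N=6$ and $T=10$. Heads are black and leaves are gray. Upward arrows mark the first releases of the groups.}\label{f:stair}
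\end{figure}

\begin{theorem}\label{t:stair}
Let $0<\gamma<1$ and $\varepsilon>0$. For every sufficiently large $m$ there is a set of identical tasks with $\gm\le\gamma$ and $U<H(\gamma)+\varepsilon$ that is unschedulable under G-FP for every priority order. For some $m$ the tasks can also be chosen light, with $U<H(\gamma)+\gamma+\varepsilon$.
\end{theorem}

\begin{proof}
In Lemma~\ref{l:stair} put $\lambda=\ell/h$ and $\gamma'=h/T$. Then $1/\gamma'=S(\lambda)+\lambda+1$, which increases continuously from $1$ to $\infty$ as $\lambda$ ranges over $(0,\infty)$. So we can choose a rational $\lambda$ for which $\gamma'$ is below $\gamma$ and as close to it as we wish. By (\ref{eq:id}),
\[
\frac NT=K\left(\frac1{K+1}-\frac{\gamma'}2\right)\le H(\gamma').
\]
The task set has
\[
\gm=\gamma'+\frac1T,\qquad U=\frac{N+1}{T}\left(1+\frac hm\right).
\]
Multiplying $h$ and $\ell$ by a large integer preserves $\gamma'$ and $N/T$ and makes $1/T$ negligible. The first claim follows for large $m$, by the continuity of $H$.

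For the second claim take $m=T-h\ge\ell$. Then every task has utilization $1$, and $1+h/m=1/(1-\gamma')$. Since $H(\gamma')\le1-\gamma'$, we have $H(\gamma')/(1-\gamma')\le H(\gamma')+\gamma'$.
\end{proof}

A loss of order $\sqrt\gamma$ occurs on every fixed platform with $m\ge2$ as well. Merge each group $j\le K$ into one fork with $m\ell_j$ leaves, keep the priority order, and release its second job at $T+N_{j-1}$. The bursts are unchanged, and now $U=(N+1)/T+(K+1)\gamma'/m$. Since $T>K(K+1)h/2$, we have $K\gamma'<\sqrt{2\gamma'}$. By (\ref{eq:sandwich}), this gives unschedulable sets with $U\le1-(1-1/m)\sqrt{2\gamma}+O(\gamma)$.

\subsection{The Staircase without Early Completion}

If the heads of the second jobs take time, they must not be blocked in turn. We arrange this by making each fork slightly narrower than the platform. Jobs that are released together still fill all processors, but jobs released one by one do not.

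\begin{lemma}\label{l:stair2}
Let $e$ be an integer with $1\le e\le h+1$ and $e<\ell$. Let
\[
n=N-e,\qquad T=N+\ell+h-2e,\qquad m\ge T^2.
\]
Take $n+1$ identical forks with period $T$, each with a head of WCET $h+1$ and $m-T$ leaves of WCET $1$. For every priority order, G-FP misses a deadline in a run where each head takes time $h+1$ or $e$, and each leaf takes time $1$. Moreover, $U\le(n+1)/T$.
\end{lemma}

\begin{proof}
We have $n\ge1$ and $T-n=\ell+h-e\ge h+1$. Hence each volume is at most $m$, which gives the bound on $U$. It also follows that $m>(n+1)T$.

Form the groups in priority order, with sizes $n_j=\ell_j$ for $j<K$, $n_K=\ell-e$ and $n_{K+1}=1$. Release group $1$ at $\ell_1-h-1$ and group $j+1$ at $N_j$, with heads that take time $h+1$. Each $\tau_i$ with $i\le n$ releases a second job at $T+i-1$, whose head takes time $e$. These releases are legal as before. All events occur at integer times, so we argue in unit slots.

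The leaves of group $1$ become eligible at $N_1$. Suppose those of group $j\le K$ become eligible at $N_j$. There are $n_jm-n_jT$ of them, and $T\le n_jT<m$. They therefore fill $n_j-1$ slots and finish in the next slot, leaving at least $T$ processors spare in it. The heads of group $j+1$ all start in that slot, at $N_j+n_j-1$, and finish at $N_j+n_j+h$. This time is $N_{j+1}$ for $j<K$, and $T+e$ for $j=K$.

The second jobs do not disturb this pattern. The last slot of group $K$ starts at $T+e-h-1\le T$. So it contains at most one head of a second job, which fits on a spare processor.

The second jobs themselves are never delayed, since they need at most $e+(m-T)<m$ processors at any time. The leaves of the second job of $\tau_i$ thus run in the slot starting at $T+e+i-1$. Each of the $n$ slots of $[T+e,T+e+n)$ leaves at most $T$ processors to $\tau_{n+1}$. Its deadline is $N+T=T+e+n$, and by then it has executed at most $nT<m-T$ leaves.
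\end{proof}

The choice $e=1$ gives the same limit as Lemma~\ref{l:stair}, so the first claim of Theorem~\ref{t:stair} does not depend on zero execution times. The choice $e=h+1$ gives the next result.

\begin{theorem}\label{t:stair2}
Let $0<\gamma<1$ and $\varepsilon>0$. Define $\hat H(\gamma)=\gamma(S(\lambda)-1)$, where $\lambda>1$ solves $S(\lambda)+\lambda-1=1/\gamma$. For every sufficiently large $m$ there is a set of identical tasks with $\gm\le\gamma$ and $U<\hat H(\gamma)+\varepsilon$ that is unschedulable in the full-execution model under G-FP for every priority order. Moreover, $\hat H(\gamma)\le H(\gamma)+\gamma$, and $\hat H(\gamma)=2(1-\gamma)/3$ for $\gamma\ge1/4$.
\end{theorem}

\begin{proof}
The function $S(\lambda)+\lambda-1$ increases continuously from $1$ to $\infty$ on $(1,\infty)$, so $\hat H$ is well defined and continuous. Take a rational $\lambda'$ slightly above $\lambda$, and let $\gamma'<\gamma$ correspond to it. Apply Lemma~\ref{l:stair2} with $\ell=\lambda'h$ and $e=h+1$. As $h\to\infty$, the tensity $(h+2)/T$ tends to $\gamma'$ and $(n+1)/T$ tends to $\hat H(\gamma')$. This proves the first claim.

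With $K=\lceil\lambda\rceil$, identity (\ref{eq:id}) gives
\[
\hat H(\gamma)=K\left(\frac1{K+1}-\frac\gamma2\right)+\frac{K-1}{K+1}\,\gamma\le H(\gamma)+\gamma.
\]
Since $S(2)=3$, the condition $\gamma\ge1/4$ means $\lambda\le2$. Then $K=2$ and $\hat H(\gamma)=2(1-\gamma)/3$.
\end{proof}

\section{New Analysis for G-RM}

We now show that no task set is worse than the staircase. The analysis applies to any G-FP scheduler and any periods. Fix $\tau_k$ as in Section~\ref{s:simple}, and let
\[
W_k(t)=\frac1m\sum_{i\le k}\left\lceil\frac t{T_i}\right\rceil C_i,\qquad \Lambda_k=\max_{i\le k}L_i.
\]
Suppose a job of $\tau_k$ is released at $r$ and unfinished at $d=r+t$, where $t>0$. We abbreviate
\[
W=W_k(t),\qquad\Lambda=\Lambda_k,\qquad g=t-W,
\]
and write $B(a)=B(a,d)$ and $F(a)=F(a,d)$ for $a\le d$. By Lemma~\ref{l:progress},
\begin{equation}\label{eq:start}
F(r)<\Lambda,\qquad B(r)>t-\Lambda=W+(g-\Lambda).
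\end{equation}

The key lemma says that a window with too much busy time and too little free time must be preceded by more busy time.

\begin{lemma}\label{l:extend}
Let $q\ge1$ be an integer, and let $a\le d$ satisfy $B(a)>qW$. Then there is $a'\le a$ with $F(a')\le F(a)+\Lambda$ and
\begin{equation}\label{eq:ext}
B(a')\ge B(a)+qg-F(a)-\Lambda.
\end{equation}
In the full-execution model, the same $a'$ satisfies
\begin{equation}\label{eq:ext2}
B(a')\ge B(a)+qg-F(a).
\end{equation}
\end{lemma}

\begin{proof}
Let $a'$ be the earliest release time of a job that is released before $a$ and unfinished at $a$. If there is no such job, let $a'=a$. Lemma~\ref{l:progress} gives $F(a',a)\le\Lambda$, which is the first claim.

Call a number $x\ge0$ \emph{admissible} if at most $mqW$ work is executed in the possibly empty interval $[a,b)$, where $b=a-x+qt$. We claim that every admissible $x$ satisfies
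\begin{equation}\label{eq:adm}
x\ge qg-F(a).
\end{equation}
If $b>a$, then $B(a,b)\le qW<B(a)$, so $b<d$. Hence
\[
b-a=B(a,b)+F(a,b)\le qW+F(a).
\]
The inequality $b-a\le qW+F(a)$ also holds if $b\le a$. Substituting $b-a=qt-x$ proves (\ref{eq:adm}).

Take $x=a-a'$. All work executed in $[a,b)$ belongs to jobs released in $[a',a'+qt)$. Their total volume is at most $\sum_{i\le k}\lceil qt/T_i\rceil C_i\le mqW$, so $x$ is admissible. Since $B(a')-B(a)=x-F(a',a)\ge x-\Lambda$, we obtain (\ref{eq:ext}).

In the full-execution model take $x=B(a',a)$. A job released at $s<a$ and unfinished at $a$ has $s\ge a'$. By Lemma~\ref{l:progress}, $S_\infty$ executes its remaining work at or after
\[
s+F(s,a)=a-B(s,a)\ge a-x.
\]
Jobs released at or after $a$ also run in $S_\infty$ at or after $a-x$. Furthermore, no work is executed earlier than in $S_\infty$. Thus all work executed in $[a,b)$ is executed by $S_\infty$ in $[a-x,b)$, an interval of length $qt$.

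In this model, $S_\infty$ executes a given point of a given vertex at the same offset from the release in every job of $\tau_i$. Each such point therefore occurs at most $\lceil qt/T_i\rceil$ times in the interval, and the total work is at most $mqW$. So $x$ is admissible, and (\ref{eq:ext2}) follows from $B(a')-B(a)=x$.
\end{proof}

\begin{theorem}\label{t:test}
Under G-FP with arbitrary periods, every job of $\tau_k$ finishes within time $t>0$ of its release if, for some integer $K\ge1$,
\begin{equation}\label{eq:test}
(K+1)\left(\frac{W_k(t)}{K}+\frac{\Lambda_k}{2}\right)\le t.
\end{equation}
\end{theorem}

\begin{proof}
Suppose not, and use the notation above. Condition (\ref{eq:test}) is equivalent to
\begin{equation}\label{eq:sum}
\sum_{i=1}^K(g-i\Lambda)\ge W.
\end{equation}
Deleting the negative terms preserves (\ref{eq:sum}), and some term remains because $W>0$. So we may assume $K\Lambda\le g$.

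For $q\ge1$ and $0\le j\le K$, let $A(q,j)$ be the statement that some $a\le d$ satisfies
\[
F(a)\le(q-1)g+j\Lambda,\qquad B(a)>qW+\sum_{i=1}^j(g-i\Lambda).
\]
We have the following three facts.
\begin{itemize}
\item $A(1,1)$ holds by (\ref{eq:start}).
\item For $j<K$, $A(q,j)$ implies $A(q,j+1)$. Indeed $B(a)>qW$, so Lemma~\ref{l:extend} applies. It adds at most $\Lambda$ free time and at least $qg-F(a)-\Lambda\ge g-(j+1)\Lambda$ busy time.
\item $A(q,K)$ implies $A(q+1,0)$, by $K\Lambda\le g$ and (\ref{eq:sum}).
\end{itemize}
Hence the busy time before $d$ exceeds $qW$ for every $q$. This is impossible, since the system started at a finite time.
\end{proof}

Taking $K=\lceil\sqrt{2W_k(t)/\Lambda_k}\,\rceil$ shows that (\ref{eq:test}) can be satisfied whenever
\[
W_k(t)+\Lambda_k+\sqrt{2\Lambda_kW_k(t)}\le t.
\]
The square-root term thus covers all carry-in work. The proof of Theorem~\ref{t:test} uses only the volume and the critical path length of each job, so the DAG may change from job to job.

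The test is also the best possible in these quantities. Suppose positive numbers $W$, $\Lambda$ and $t>\Lambda$ violate (\ref{eq:test}) for every $K$. Then $W/t>H(\Lambda/t)$. Theorem~\ref{t:stair}, rescaled to period $t$, gives a task $\tau_k$ with $W_k(t)\le W$ and $\Lambda_k\le\Lambda$ whose response time exceeds $t$.

\begin{theorem}\label{t:test2}
In the full-execution model, the conclusion of Theorem~\ref{t:test} also holds if $\frac32W_k(t)+\Lambda_k\le t$.
\end{theorem}

\begin{proof}
Suppose not. The condition says that $g-\Lambda\ge W/2$. We show that, for every $q\ge2$, some $a$ has $F(a)\le q\Lambda$ and $B(a)>qW$.

By (\ref{eq:start}), we can apply Lemma~\ref{l:extend} at $r$ with $q=1$. It gives $F(a')\le2\Lambda$ and, by (\ref{eq:ext2}), $B(a')>W+2(g-\Lambda)\ge2W$. This is the case $q=2$. Given the claim for some $q\ge2$, the lemma adds at most $\Lambda$ free time and at least $q(g-\Lambda)\ge W$ busy time. This is the claim for $q+1$. Again the busy time before $d$ is unbounded, a contradiction.
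\end{proof}

\subsection{Utilization-Tensity Bound}

\begin{theorem}\label{t:exact}
Consider G-RM on task sets with harmonic periods, and let $0<\gamma<1$.
\begin{enumerate}
\item The optimal bound is $H(\gamma)$. Every task set with $\gm\le\gamma$ and $U\le H(\gamma)$ is schedulable.
\item In the full-execution model, the optimal bound lies between $H(\gamma)$ and $H(\gamma)+\gamma$. Every task set with $\gm\le\gamma$ and $U\le2(1-\gamma)/3$ is schedulable in this model, and this bound is optimal for $\gamma\ge1/4$.
\end{enumerate}
No other assignment of fixed task priorities exceeds these upper limits.
\end{theorem}

\begin{proof}
For $i\le k$ the period $T_i$ divides $T_k$. Hence $W_k(T_k)\le UT_k$ and $\Lambda_k\le\gamma T_k$. The inequality $U\le H(\gamma)$ says that $(K+1)(U/K+\gamma/2)\le1$ for some $K$, so Theorem~\ref{t:test} applies with $t=T_k$. In the same way, $U\le2(1-\gamma)/3$ lets us apply Theorem~\ref{t:test2}. The upper limits are Theorems~\ref{t:stair} and~\ref{t:stair2}, whose task sets have a single period.
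\end{proof}

For other periods, Theorem~\ref{t:test} turns any uniprocessor bound into a utilization-tensity bound.

\begin{corollary}\label{c:transfer}
Let $\Omega$ be a uniprocessor bound for the periods of $\tau$. Then $\tau$ is schedulable under G-RM if
\[
(K+1)\left(\frac UK+\frac{\gm}2\right)\le\Omega
\]
for some integer $K\ge1$. In particular, $U\le\Omega-\sqrt{2\Omega\gm}$ is sufficient.
\end{corollary}

\begin{proof}
Fix $k$. Form sequential tasks with the same periods and execution times $c_i=\frac{K+1}{Km}C_i$, and then add $\frac{K+1}2\Lambda_k$ to $c_k$. Since $\Lambda_k\le\gm T_k$, their total utilization is at most $\Omega$. Lemma~\ref{l:tda} gives $t\in(0,T_k]$ with $\sum_{i\le k}\lceil t/T_i\rceil c_i\le t$. As $\lceil t/T_k\rceil=1$, this is (\ref{eq:test}). The last claim follows from (\ref{eq:sandwich}) at $\gm/\Omega$.
\end{proof}

\subsection{Capacity Augmentation Bound}

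\begin{corollary}
On task sets with harmonic periods, the smallest capacity augmentation bound of G-RM is $5/2$ in the full-execution model, and $3$ if vertices may finish early.
\end{corollary}

\begin{proof}
The functions $2(1-\gamma)/3$ and $H(\gamma)$ are strictly decreasing, and they equal $\gamma$ at $\gamma=2/5$ and $\gamma=1/3$, respectively. Apply Theorem~\ref{t:exact}.
\end{proof}

For harmonic periods and $\gamma\ge1/3$, forcing vertices to use their full WCETs therefore raises the optimal bound by one third, from $(1-\gamma)/2$ to $2(1-\gamma)/3$.

\section{Comparison with Existing Bounds}

Table~\ref{tab:values} lists some values of the bounds. In the rest of this section we examine what our results imply for \cite{Jiang}.

\begin{table}[h]
\centering
\caption{Values of the bounds. For $\gamma<1/4$, $\hat H$ is only an upper limit for the full-execution model.}\label{tab:values}
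\begin{tabular}{c|cccccc}
$\gamma$ & 0.01 & 0.05 & 0.1 & 0.25 & 0.5 & 0.8\\ \hline
$P(\gamma)$ & 0.494 & 0.469 & 0.438 & 0.350 & 0.214 & 0.075\\
$H(\gamma)$ & 0.864 & 0.708 & 0.600 & 0.417 & 0.250 & 0.100\\
$\hat H(\gamma)$ & 0.872 & 0.743 & 0.660 & 0.500 & 0.333 & 0.133
\end{tabular}
\end{table}

\subsection{Arbitrary Periods}

\begin{proposition}
For arbitrary periods, the optimal bound of G-RM lies between $\ln2-\sqrt{2\gamma\ln2}$ and $\ln 2$. It is also at most $\frac{4-\gamma}{2+\gamma}P(\gamma)$.
\end{proposition}

\begin{proof}
The first claim follows from Corollary~\ref{c:transfer} and the tightness of $\ln2$ for small tasks on one processor.

For the second, take $b$ slightly above $(1-\gamma)/3$ and let $T_1=(1-b)/(2-\gamma)<1$. At $b=(1-\gamma)/3$ we have $T_1>1/3$, so we may assume $b<(1-\gamma)T_1$. Let $\tau_1$ be a fork with a head of WCET $\gamma T_1$ and $Mm$ leaves of WCET $b/M$. Let $\tau_2$ be a single vertex of WCET $\gamma$ with period $1$, released at time $0$.

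Release $\tau_1$ at $-\gamma T_1$, $(1-\gamma)T_1$ and $(2-\gamma)T_1=1-b$. Let its last two heads take no time, and let all other vertices take their WCETs. Its leaves fill the platform during three disjoint intervals of length $b$ in $[0,1)$. Since $3b>1-\gamma$, task $\tau_2$ misses its deadline.

As $m,M\to\infty$ and $b\to(1-\gamma)/3$, we have $\gm\to\gamma$ and $U\to(1-\gamma)(2-\gamma)/(2+\gamma)$. Applying this to values slightly below $\gamma$ completes the proof.
\end{proof}

Thus, when vertices may finish early, bound (\ref{eq:P}) can be improved by a factor that tends to $2\ln2$ as $\gamma\to0$, and by no constant factor as $\gamma\to1$.

\subsection{Light Tasks}

Jiang et al.\ observe that, for light tasks, their test is a known bound for sequential tasks with $u_{max}$ replaced by $\gm$. This replacement is not safe for sequential bounds in general. Lemma~\ref{l:simple} gives the bound $1-2u_{max}$ for sequential harmonic tasks. By Theorem~\ref{t:stair} and (\ref{eq:sandwich}), the optimal bound for light harmonic DAG tasks is at most $1-\sqrt{2\gamma}+3\gamma/2$. This is below $1-2\gamma$ for $0<\gamma\le0.16$.

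\subsection{G-RM and G-EDF}

Jiang et al.\ conclude that G-RM is better than Global Earliest-Deadline-First (G-EDF) at large tensity, by comparing two sufficient conditions. For harmonic periods and full execution, we can confirm this for the optimal bounds. The example adapts the G-EDF lower bound of \cite{Li13}.

\begin{proposition}
For harmonic periods in the full-execution model, the optimal bound of G-RM is strictly larger than that of G-EDF whenever $2/5<\gamma<1$.
\end{proposition}

\begin{proof}
First let $\gamma$ be rational, and let $T$ be a large even integer such that $\gamma T/2$ is an integer. Put $h=\min\{\gamma,1/2\}T-1$ and $b=T+2-h-\gamma T/2$. At time $0$, release a fork with period $T$, a head of WCET $h$ and $bm$ unit leaves. At time $T/2+1$, release a single vertex of WCET $\gamma T/2$ with period $T/2$. Its deadline $T+1$ is the later one, so under G-EDF it waits until $h+b$ and finishes at $T+2$.

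Letting $m,T\to\infty$ shows that the optimal bound of G-EDF is at most $1-\gamma/2-\min\{\gamma,1/2\}$. This extends to irrational $\gamma$ by approximation from below. For $2/5<\gamma<1$ the value is less than $2(1-\gamma)/3$.
\end{proof}

\subsection{The Workload Lemma}

Bound (\ref{eq:P}) is derived from Lemma~14 of \cite{Jiang}. That lemma concerns a minimal set of jobs on which G-RM fails. It asserts that, for some task $\tau_k$ and some interval of length $\Delta\ge T_k$, the schedule $S_\infty$ executes more than $(m-(m-1)\gamma_k)\Delta$ work of these jobs in the interval.

\begin{proposition}\label{p:counter}
In the full-execution model there are $28$ identical tasks with period $36$ and tensity $1/9$, and a set of their jobs on which G-RM fails, such that $S_\infty$ executes at most $\frac{55}{63}m\Delta$ work in every interval of length $\Delta\ge36$.
\end{proposition}

\begin{proof}
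Use the jobs of Lemma~\ref{l:stair2} with $h=2$, $\ell=10$ and $e=3$. Then $N=30$, $n=27$ and $T=36$, and any $m\ge1296$ will do. Let $w=m-36$, and consider an interval $[x,y)$ of length $\Delta\ge36$.

For $i\le27$, $S_\infty$ runs the leaves of the first job of $\tau_i$ in the slot $[i+2,i+3)$ or earlier. It runs those of the second job in $[i+38,i+39)$. The former contribute at most $w\min\{27,\max\{30-x,0\}\}$ to the interval, and the latter at most $w\min\{27,\max\{y-39,0\}\}$. Since $\Delta-9\ge27$, the sum is at most $w\min\{54,\Delta-9\}$.

The leaves of $\tau_{28}$ add at most $w$, and the $55$ heads add at most $165$. With $Q=\min\{55,\Delta-8\}\ge28$, the total is at most $wQ+165\le mQ$. Finally, $Q\le\frac{55}{63}\Delta$.
\end{proof}

Since $\frac{55}{63}<\frac89$, the asserted inequality fails for this job set and all its subsets, including the inclusion-minimal failing ones. The gap in the proof in \cite{Jiang} is in its induction over the free intervals. The induction treats certain vertices as available to G-RM, although their jobs may not have been released yet. Our example has $U>P(1/9)$, so it does not refute (\ref{eq:P}). It shows that (\ref{eq:P}) needs a different proof.

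\section{Related Work}

For DAG tasks under global scheduling, Bonifaci et al.\ \cite{Bonifaci} proved speedup bounds, and Li et al.\ \cite{Li13} introduced capacity augmentation bounds. For G-RM with arbitrary periods, the value $2+\sqrt3$ of \cite{Li14} was followed by $3.62143$ in \cite{k2U} and $3.186$ in \cite{Jiang}. Utilization-tensity bounds were introduced for G-EDF in \cite{JiangEDF}. For sequential tasks, Lundberg \cite{Lundberg} identified the utilization threshold $0.37482$ using non-harmonic periods, and Andersson et al.\ \cite{ABJ} gave a bound for harmonic periods. Guan et al.\ \cite{Guan12} transferred parametric uniprocessor bounds to multiprocessors by task splitting. Corollary~\ref{c:transfer} is in the same spirit.

Response time analyses for DAG tasks under G-FP \cite{Melani,Dinh} bound the carry-in work of each interfering task separately. Dinh et al.\ \cite{Dinh} point out that early completion can increase the work of a carry-out job, and Lemma~\ref{l:stair} uses this effect.

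Extending the problem window backwards is a standard technique \cite{Baker,Baruah07,Guan09}. Chen et al.\ \cite{CNH} extend it to the release times of unfinished jobs in their analysis of self-suspending tasks, which is the closest precedent for Lemma~\ref{l:extend}. Our addition is a lower bound on the busy time that each extension must uncover. A head acts much like a suspension, and the back-to-back execution in our examples is familiar from that setting. Harmonic tasks with suspensions and synchronous releases are studied in \cite{LCHG}, and tight uniprocessor bounds under release jitter are given in \cite{Jitter}. In our setting the jitter is not an input, but accumulates in the schedule. Agrawal et al.\ \cite{AMNP} also use a stream of parallel jobs that falls further and further behind, in a lower bound on the maximum flow time of FIFO.

\section{Conclusions}

We have shown that $H(\gamma)$ is the optimal utilization-tensity bound of G-RM for sporadic DAG tasks with harmonic periods, when vertices may finish early. Under any fixed task priorities, small tensity $\gamma$ can cost a fraction of about $\sqrt{2\gamma}$ of a large platform, even when all tasks are identical. The matching test holds for arbitrary periods and needs no knowledge of the graphs beyond volumes and critical path lengths.

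Three questions are not settled here. In the full-execution model with $\gamma<1/4$, our bounds differ by up to $\gamma$. We have not determined the optimal bound for a fixed number of processors. For arbitrary periods, our results do not give the optimal curve between its two ends.

\end{document}
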